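# The Limits of Memoryless Packet Scheduling With Time Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling of weighted packets with deadlines when utility is discounted by a factor $\lambda$ per round. Gafni and Yaish proved that no deterministic algorithm has a competitive ratio above $1/\ell$, where $\ell=\frac12(\lambda+\sqrt{\lambda^2+4})$, and matched this bound with a memoryless algorithm for $\lambda\lesssim0.77$. We determine exactly how far this can be extended in their model, where the game ends at a round unknown to the algorithm, possibly with packets still pending.

The answer is an algebraic number $\lambda^*\approx0.93987$. For $\lambda\le\lambda^*$, a memoryless algorithm attains $1/\ell$. For $\lambda^*<\lambda\le1$, every deterministic algorithm that sees only the pending fees and deadlines, the round number, and finitely many memory states falls short of $1/\ell$, by a margin independent of the number of states. On a nonempty interval above $\lambda^*$, remembering a single real-valued fee suffices to attain $1/\ell$. The impossibility result uses the unknown final round; the two algorithms do not need it.

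## 1 Introduction

In online packet scheduling, weighted packets arrive over time, each with a deadline, and one can be allocated per round. Gafni and Yaish [6] added a financial consideration: utility earned in round $t$ is multiplied by $\lambda^t$. They found that discounting allows very simple algorithms to be optimal. Their $\ell$-immediacy-biased rule ($\ell IB$) compares two fees, remembers nothing, and attains the best deterministic ratio for all $\lambda\lesssim0.770018$.

They also showed that $\ell IB$ is not optimal past this point. That leaves open whether the obstacle is the particular rule or the lack of memory:

> *For which discount factors can a memoryless algorithm attain the ratio $1/\ell$, and what must an algorithm remember beyond them?*

### 1.1 Our Contributions

We answer the first question exactly. Define
$$
\tau(\lambda)=\frac{1/\ell-\lambda^2+\lambda^3}{\ell-\lambda^2},\qquad \sigma(\lambda)=\ell-\lambda^5 .
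$$
The threshold $\lambda^*\approx0.93987$ is the unique solution of $\tau=\sigma$ in $[0.9,1]$.

**Model, Technique, and Results.** We follow the conventions of [6]. Packets are called transactions and ratios are at most $1$, so upper bounds are impossibility results.

- *An upper bound for every finite memory.* For each $\lambda\in(\lambda^*,1]$ there is an $\varepsilon>0$ such that all finite-memory deterministic algorithms have ratio at most $1/\ell-\varepsilon$ (Theorem 1).
- *A matching memoryless algorithm.* Ratio $1/\ell$ is attained without memory for all $\lambda\le\lambda^*$ (Theorem 2). The previous range was $\lambda\lesssim0.77$, even for algorithms with memory.
- *A separation.* On a nonempty interval above $\lambda^*$, ratio $1/\ell$ is attained by an algorithm that remembers only the last fee it allocated (Theorem 3). There, one real number is more useful than any finite number of bits.

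The threshold comes from a choice between a transaction of fee $1$ with a distant deadline and one of fee $r<1$ that expires within three rounds. Taking the smaller fee is safe only if $r\ge\tau$. Taking the larger one lets the optimum collect both, and the adversary can make it lose ratio if the optimum collects the larger fee five rounds late and $r>\sigma$. When $\tau>\sigma$, the adversary amplifies the resulting conflict over several rounds.

**Scope.** In the model of [6], the game lasts until a round $T$ unknown to the allocator, and only utility earned by then counts. Theorem 1 uses this to punish an algorithm that allocates a very low fee. If instead the game always continues until no transactions remain, our upper bound still holds for algorithms that always allocate at least a $1/\ell$ fraction of the highest available fee, as $\ell IB$ does. We do not prove it for other algorithms in that variant. Theorems 2 and 3 hold in both variants.

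**A General Lesson.** An algorithm with finitely many states cannot rely on its past earnings. Each of its states can be reached by a history that is negligible compared with the current fees, and the adversary can make the true history look like that one. An algorithm that stores a real number can keep track of the scale of its earnings.

### 1.2 Related Work

Without discounts, Hajek [7] proved that no deterministic algorithm beats $1/\phi\approx0.618$. Veselý et al. [9] attained this ratio with an algorithm that uses memory. Earlier, Englert and Westermann [5] obtained $1/1.893$ without memory and $1/1.828$ with it.

Chin et al. [4] analyzed the rule that allocates the earliest-deadline packet above a fixed fraction of the highest weight. Our algorithm refines this rule and $\ell IB$. Böhm et al. [3] attained $1/\phi$ for lifetimes of at most four rounds by marking one packet, and asked whether memory is needed. Their four-packet example against the rule of [4] is the basic gadget of our upper bound. Their question concerns the game without a cut-off, so we do not settle it. Bienkowski et al. [2] proved impossibility results beyond the golden ratio in a different model, where only the order of the deadlines is known.

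Our analysis modifies the optimal schedule as the algorithm runs, an idea used by Li et al. [8] and Veselý et al. [9]. The observation that a long delay pays for itself under discounting is due to [6]. Our treatment of finite memory is a cut-and-paste argument of the kind used for finite automata. For background on competitive analysis, see [1].

## 2 Model

The game has rounds $0,\dots,T$, and the allocator does not know $T$. A transaction $(k,f)$ has a time to live (TTL) $k$ and a fee $f>0$. If it has TTL $k$ in round $t$, it is valid through round $t+k-1$.

In each round, new transactions are broadcast, and then the allocator allocates at most one *available* transaction, meaning one that has been broadcast, is valid, and has not been allocated. Allocating fee $f$ in round $t\le T$ earns $\lambda^tf$. The competitive ratio $R_{ALG}$ is the infimum, over all inputs and all $T$, of the utility of $ALG$ divided by the offline optimum.

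**Definition 1 (Finite Memory).** A deterministic algorithm has *finite memory* if it enters each round $t$ in a state from a finite set $S_t$, and its allocation and next state depend only on $t$, that state, and the multiset of available (TTL, fee) pairs. It is *memoryless* if its allocation depends only on that multiset.

The sets $S_t$ may grow arbitrarily with $t$. As in [6], transactions carry no arrival times or marks.

We use two results of [6, Theorems 1 and 2]. Every deterministic algorithm has $R_{ALG}\le1/\ell$. Also, $R_{\ell IB}\ge\min\{1/\ell,\,1/(1+\lambda^3)\}$, which equals $1/\ell$ for $\lambda\le0.77$.

Write $g=1/\ell=\ell-\lambda$. The derivative $\ell'=\ell/\sqrt{\lambda^2+4}$ lies in $[0.5,0.724]$. Hence, on $[0.9,1]$, the numerator of $\tau$ increases, while its denominator and $\sigma$ decrease. Direct evaluation gives:

| $\lambda$ | $\ell$ | $\tau$ | $\sigma$ |
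|---|---|---|---|
| $0.9398$ | $1.574801$ | $0.84131$ | $0.84168$ |
| $0.94$ | $1.574943$ | $0.84173$ | $0.84104$ |

So $\lambda^*$ is well defined and lies in $(0.9398,0.94)$, and $\tau>\sigma$ on $(\lambda^*,1]$.

## 3 The Finite-Memory Case

We begin with the upper bound and then present the algorithm that matches it. Proofs that are only sketched appear in full in Appendix A.

**Theorem 1 (Finite-Memory Upper Bound).** For every $\lambda\in(\lambda^*,1]$ there is a $\rho>\ell$ such that every finite-memory deterministic algorithm has $R_{ALG}\le1/\rho$.

*Proof.* Let $\Delta=\tau-\sigma>0$, $c=0.975$, and $r_n=\min\{c,\sigma+n\Delta/2\}$. Choose $n_0\ge1$ with $r_{n_0-1}=r_{n_0}=c$. Note that $r_n\ge\sigma\ge1/\ell$. For a parameter $\rho$, put $\mu=\lambda\rho c$ and
$$
\begin{aligned}
F(r)&=(1+\lambda)/\rho+\lambda^2r+\lambda^3-\rho(r+\lambda),\\
D_0&=F(r_0),\\
D_n&=r_{n-1}+\lambda^5-\rho+\lambda\rho\,r_{n-1}F(r_n)\qquad(1\le n\le n_0),\\
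D_*&=(c+\lambda^7-\rho)+\mu(c+\lambda^5-\rho)+\mu^2F(1).
\end{aligned}
$$
These quantities will be the algorithm's losses in the possible endings of the game.

**Choosing $\rho$.** We show that all of them are positive at $\rho=\ell$. There $F(r)=(\ell-\lambda^2)(\tau-r)$, so $D_0>0$.

Let $b=\lambda\ell(\ell-\lambda^2)$. On $[0.9398,1]$ its logarithmic derivative is
$$
\frac1\lambda+\frac{\ell'}{\ell}-\frac{2\lambda-\ell'}{\ell-\lambda^2}<1.07+0.46-1.66<0 .
$$
Thus $b<1.024<1/c$, so $br_{n-1}<1$. Since $r_{n-1}\ge\sigma$,
$$
D_n=(r_{n-1}-\sigma)+br_{n-1}(\tau-r_n)\ge br_{n-1}(\Delta+r_{n-1}-r_n)>0 .
$$

Next, $F(1)=-\lambda(1-\lambda^2)$. The functions $\ell-\lambda^7$, $\ell-\lambda^5$ and $\ell\lambda^2(1-\lambda^2)$ decrease on $[0.9398,1]$. Evaluating them at $0.9398$ gives
$$
c+\lambda^7-\ell>0.047,\qquad c+\lambda^5-\ell>0.133,\qquad \mu\lambda(1-\lambda^2)<0.159 .
$$
Since $\mu<1.58$, we get $D_*>0.047-1.58\cdot0.026>0$.

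By continuity, we can fix $\rho\in(\ell,2)$, depending only on $\lambda$, for which $D_0,\dots,D_{n_0},D_*$ are all positive. Suppose that a finite-memory algorithm has $R_{ALG}>1/\rho$.

**Hiding the past.** Let $N=n_0+6$. For each $t\le N$ and each state $s$ in which $ALG$ can enter round $t$, fix an input $I_{t,s}$ for rounds $0,\dots,t-1$ that leads to $s$. Let $P_{t,s}$ be the transactions it leaves pending. There are finitely many such inputs, so some $M$ bounds the total fee of each.

Our adversary broadcasts *main* transactions, described below, whose fees are at least $L/2$ for a large $L$. In each round $t\le N$ it also broadcasts a copy of $P_{t,s}$, where $s$ is the current state of $ALG$. We call these copies *decoys*.

Consider rounds $t\le t'\le N$. Let $U$ be the utility that $ALG$ earns from main transactions in these rounds. Let $V>0$ be the utility of any schedule for these rounds that uses main transactions available in round $t$ or broadcast later. We claim that, if $L$ is large enough,
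$$V<\rho U.\tag{1}$$

To see this, build a second input with final round $t'$:

- Before round $t$, it is $I_{t,s}$, where $s$ is the state in which $ALG$ enters round $t$ of our game.
- In round $t$, it broadcasts everything available in that round of our game, except the new copy of $P_{t,s}$.
- After round $t$, it agrees with our game.

In round $t$, the algorithm has the same state and sees the same multiset on both inputs. It therefore acts identically from then on. On the second input it earns at most $U+(N+2)M$, while the optimum is at least $V$.

If $V\ge\rho U$, it follows that $(R_{ALG}-1/\rho)V\le(N+2)M$. But $V\ge\lambda^NL/2$, and $M$ does not depend on $L$. So (1) holds for large $L$.

Taking $t'=t$ in (1) gives the *forcing property*: if a main transaction of fee $h$ is available, then $ALG$ allocates a main transaction of fee greater than $h/\rho$.

**The game.** Put $h_0=L$, $e_n=r_nh_n$ and $h_{n+1}=\rho e_n$. The sequence $h_n$ is increasing. In round $n\le n_0$, provided that $ALG$ allocated $h_i$ in every round $i<n$, broadcast
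$$(1,\;h_n/\rho),\qquad(3,\;e_n),\qquad(8,\;h_n).$$
The only older main transactions still available are $e_{n-1}$ and $e_{n-2}$, when these exist. Both have fees at most $h_n/\rho$. By the forcing property, $ALG$ allocates $e_n$ or $h_n$.

**Case I: $ALG$ allocates $e_n$ in some round $n\le n_0$.** In round $n+1$, broadcast another $(1,h_n/\rho)$, and then stop broadcasting main transactions. The algorithm is forced to allocate $h_n$ in that round, and afterwards it has no main transactions.

If $n=0$, compare it with the schedule $h_0/\rho,\ h_0/\rho,\ e_0,\ h_0$ in rounds $0,\dots,3$. This gives $V-\rho U=h_0D_0>0$.

If $n\ge1$, use rounds $n-1,\dots,n+4$:

| Round | $n-1$ | $n$ | $n+1$ | $n+2$ | $n+3$ | $n+4$ |
|---|---|---|---|---|---|---|
| $ALG$ | $h_{n-1}$ | $e_n$ | $h_n$ | | | |
| Comparison | $e_{n-1}$ | $h_n/\rho$ | $h_n/\rho$ | $e_n$ | $h_n$ | $h_{n-1}$ |

Here $V-\rho U=\lambda^{n-1}h_{n-1}D_n>0$. Both outcomes contradict (1).

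**Case II: $ALG$ allocates $h_n$ in every round $n\le n_0$.** Write $n=n_0$ and $H=\rho e_n$. In each of rounds $n+1$ and $n+2$, broadcast $(1,e_n)$ and $(8,H)$. The algorithm is forced to allocate $H$ both times, and afterwards it has no main transactions.

| Round | $n-1$ | $n$ | $n+1$ | $n+2$ | $n+3$ | $n+4$ | $n+5$ | $n+6$ |
|---|---|---|---|---|---|---|---|---|
| $ALG$ | $h_{n-1}$ | $h_n$ | $H$ | $H$ | | | | |
| Comparison | $e_{n-1}$ | $e_n$ | $e_n$ | $e_n$ | $H$ | $H$ | $h_n$ | $h_{n-1}$ |

Here $V-\rho U=\lambda^{n-1}h_{n-1}D_*>0$, which again contradicts (1). ∎

**Remark 1.** Only the forcing property ends the game while main transactions are pending for $ALG$. An algorithm that always allocates at least $1/\ell$ of the highest available fee has this property automatically, once $L$ is large. For such algorithms, Theorem 1 therefore holds even if the game continues until no transactions remain. The extra rounds give $ALG$ only decoys, whose total fee is already counted in $(N+2)M$.

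### 3.1 The Graded Immediacy-Biased Algorithm

Our algorithm gives a preference to each TTL up to six, and the preference weakens as the TTL grows. For $\lambda\in[0.77,0.94]$, let $\bar\lambda=\max\{\lambda,\lambda^*\}$ and
$$
\theta_3=\sigma(\bar\lambda)\approx0.841,\qquad\theta_4=0.885,\qquad\theta_5=0.925,\qquad\theta_6=0.965 .
$$

**Definition 2 (The Graded Immediacy-Biased Algorithm, $GIB$).** Let $h$ be the highest available fee. Let $x_k$ be the highest fee with TTL $k$, and $x_2'$ the second-highest with TTL $2$. Missing fees are $0$. Call a fee *eligible* if it is at least $h/\ell$. If any transaction is available, apply the first rule that fits.

1. If $x_1$ is eligible and $\ell x_1\ge x_2+x_2'/5$, allocate $x_1$.
2. If $x_2$ is eligible, allocate $x_2$.
3. Let the *candidate* be a transaction of fee $h$ with the smallest TTL. Examine $k=6,5,4,3$ in this order. *Move* the candidate to $x_k$ if $k$ is less than the candidate's TTL, $x_k$ is eligible, and $x_k$ is at least $\theta_k$ times the candidate's fee. Allocate the final candidate.

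**Theorem 2.** For $0.77\le\lambda\le\lambda^*$, we have $R_{GIB}=1/\ell$.

*Proof sketch.* A round can run a deficit only if the algorithm takes a transaction that the optimum had planned for a later round. We charge for that transaction at once, which leaves the later round vacant in the optimal schedule.

Other rounds direct their surpluses to vacant rounds. Two short lemmas bound what a vacant round receives from the transactions pending shortly before it, and these receipts cover the deficit. The restriction $\lambda\le\lambda^*$ is needed in just one inequality, which is tight at $\lambda^*$. ∎

Together with Theorem 1 and the guarantee of $\ell IB$ for $\lambda\le0.77$, this gives the characterization.

**Corollary 1.** For $\lambda\in[0,1]$, the following are equivalent:

1. Some memoryless deterministic algorithm has ratio $1/\ell$.
2. Some finite-memory deterministic algorithm has ratio $1/\ell$.
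3. $\lambda\le\lambda^*$.

## 4 Remembering One Fee

Theorem 1 alone leaves open the possibility that $1/\ell$ is unattainable above $\lambda^*$ for all algorithms. We rule this out for $\lambda$ slightly above $\lambda^*$.

**Definition 3 ($GIB_\eta$).** Let $m$ be the fee allocated in the previous round if it was the highest fee then available, and let $m=0$ otherwise. The algorithm $GIB_\eta$ acts as $GIB$, with one change. If the candidate has not yet moved when $k=3$ is examined, then moving requires $x_3\ge\tau h+\eta m$ in place of $x_3\ge\theta_3h$.

**Theorem 3.** There are $\eta>0$ and $\lambda^{**}>\lambda^*$ such that $R_{GIB_\eta}=1/\ell$ for all $\lambda\in(\lambda^*,\lambda^{**})$.

*Proof sketch.* Raising the threshold to $\tau h$ repairs the one inequality that fails above $\lambda^*$, at the price of a small new deficit. The term $\eta m$ produces a surplus in the next round that covers this deficit. It can cause a deficit of its own, but only when the preceding round has a surplus proportional to $m$. ∎

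## 5 Discussion

**Unrestricted Memory.** We have not optimized $\lambda^{**}$. Whether $1/\ell$ is attainable for every $\lambda\le1$ remains open. By Theorem 1, an algorithm attaining it must keep infinitely many possible states in some round, or attach information to the pending transactions.

**The Final Round.** Without the cut-off at $T$, an algorithm may allocate a fee below $h/\ell$ and count on collecting $h$ later. By Remark 1, any finite-memory algorithm that is optimal above $\lambda^*$ in that variant must sometimes do so. We do not know whether this freedom suffices.

**The Size of the Gap.** Theorem 1 gives a positive gap for each $\lambda>\lambda^*$. It does not determine the best finite-memory ratio in that range.

## A Proofs

Throughout, $\lambda\in[0.77,0.94]$. Put
$$
\delta=1-\bar\lambda,\qquad\omega=0.139,\qquad\omega'=0.072,\qquad\alpha=\frac{g(1-g)}{\lambda}=\frac{g^2}{1+g}.
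$$
We have $1.456<\ell<1.575$, $0.634<g<0.687$, $0.06\le\delta<0.0602$, $0.841<\theta_3<0.842$ and $\alpha>0.246$. Also $g-\alpha=1/(\ell+1)$. These bounds imply
$$
\begin{gathered}
\delta\ell<\omega<\alpha,\qquad\delta<g\omega,\qquad\delta\ell\theta_3>\omega',\qquad\delta\ell(1+\theta_3)>\omega,\\
\alpha+\omega(\lambda+\lambda^2+\lambda^3)<g-0.01,\qquad\omega+\lambda\omega'<0.207<\lambda^3(\ell-1),\\
(1-\bar\lambda^2)/\theta_3<\omega,\qquad\delta/\theta_3<\omega'.
\end{gathered}
\tag{2}
$$

We identify a transaction with its fee when no confusion arises. In round $t$, let $h=h_t$ be the highest available fee and $p=p_t$ the allocated fee; both are $0$ if nothing is available. Let $\nu$ be the number of moves in rule 3, with $\nu=0$ under the other rules. Put $\theta_k=1$ for $k\ge7$.

If $x_1$ is eligible but rule 1 fails, then $\ell x_1<1.2\,x_2$. So $x_2>x_1$ and rule 2 applies. Definition 2 now gives the following facts.

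- **(F1)** We have $p\ge gh$. If $p<h$, then $p$ has TTL at most $6$.
- **(F2)** Every available fee above $p$ has a larger TTL than $p$. In particular, $p<h$ implies $h_{t+1}\ge h$.
- **(F3)** If $p$ has TTL at least $3$, every fee with TTL at most $2$ is below $gh$.
- **(F4)** If $3\le k<\mathrm{TTL}(p)$ and $x_k$ is eligible, then $x_k\le\theta_kp$.

### A.1 The Accounting

We maintain a *timetable*, initially an optimal schedule. It assigns distinct transactions to some of the remaining rounds. Each is valid in its assigned round and has not been allocated by the algorithm. A round with no entry is *vacant*. An available transaction outside the timetable is *spare*.

Let $q=q_t$ be the entry of round $t$, with $q=0$ if the round is vacant. We delete this entry and proceed in one of three ways.

- **Ordinary round.** If $p$ is not assigned to a later round, set $c_t=q$.
- **Swap round.** If $p$ is assigned to round $t+j$, and $q$ exists and is valid then, replace $p$ by $q$. Set $c_t=q+\lambda^j(p-q)$.
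- **Clearing round.** Otherwise, delete $p$ from its round $t+j$, making that round vacant. Set $c_t=q+\lambda^jp$.

The value of the timetable drops by exactly $\lambda^tc_t$. So, with $B_t=\ell p_t-c_t$, it suffices to prove $\sum_t\lambda^tB_t\ge0$.

Vacant rounds stay vacant, and each round is cleared at most once. Spare transactions stay spare while they are available. In an ordinary or clearing round, $q$ becomes spare unless it is allocated or expires.

A clearing round is *light* if $q\le gh$. By (F3), every other clearing round is of one of two kinds.

- **Urgent:** $j=1$, $q$ has TTL $1$, and $p=x_2$.
- **Heavy:** $q$ has TTL $k$, where $3\le k\le j$.

**Tokens.** A heavy round $t$ with $j\in\{k,k+1\}$ puts a token labelled $t+j$ on $q$. The token is removed at the start of round $t+k-2$. Suppose its holder is allocated in an earlier round $u$. If $q_u>p_u$, the token passes to $q_u$. Otherwise the token is *redeemed* and disappears.

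By (F2), the holder is always spare, has fee at least $q_t$, and is valid in round $t+k-1$. No transaction holds two tokens, since a token is put only on $q_u$ in round $u$, and at most once per round. A token redeemed in round $u$ has label at least $u+3$.

**Grants.** Round $t$ may grant an amount $w$ to a round $s\ge t$, at cost $\lambda^{s-t}w$. It makes the following grants.

- **(G1)** A vacant round grants $\alpha h$ to itself and $\omega h$ to each of $t+1,t+2,t+3$.
- **(G2)** A non-vacant, non-clearing round with $p=h$ grants $\omega h$ to each of $t+1,t+2,t+3$.
- **(G3)** A non-vacant, non-clearing round with $p<h$ grants $\omega(y-z)^+$ to $t+2$ and $\omega'(y-z)^+$ to $t+3$. Here $y$ is the highest fee of a spare transaction that either has TTL $2$, or is allocated in this round and has TTL at least $2$; if there is none, $y=0$. Also, $z=q$ if $q$ has TTL at least $3$ and becomes spare, and $z=0$ otherwise.
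- **(G4)** A light clearing round with $\nu\le1$ grants $\delta p$ to each vacant round strictly between $t$ and $t+j$. It omits round $t+1$ if $\nu=1$.
- **(G5)** A round that redeems a token grants $\omega p$ to the round named by its label.

Let $G_s(t)$ be the total granted to round $s$ by rounds $t$ and later, and let $G_s=G_s(0)$. Let $N_t$ be $B_t$ minus the cost of round $t$'s grants, plus $\lambda^jG_{t+j}$ if round $t$ clears round $t+j$. Each grant is collected at most once, so
$$\sum_t\lambda^tB_t\ge\sum_t\lambda^tN_t.\tag{3}$$

### A.2 What a Vacant Round Receives

In both lemmas, $s\le T$.

**Lemma 1.** Let $s\in\{t+1,t+2\}$, and suppose rounds $t+1,\dots,s$ are vacant at the start of round $t$. Then $G_s(t)\ge\delta\max\{h_t,\ell x_1\}$, where $x_1$ refers to round $t$.

*Proof.* If $p<h$, then $h_{t+1}\ge h$, and round $t+1$ grants $s$ at least $\omega h$ by (G1). If $p=h$ and round $t$ is not clearing, it grants $\omega h$ itself. Both cases suffice, since $\omega>\delta\ell$.

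Otherwise $p=h$, and round $t$ clears a round after $s$. Thus $j\ge2$, and $\ell x_1<h$ by (F3). If the round is light, (G4) grants $\delta h$. If it is heavy, $q$ stays available, so $h_{t+1}>gh$. Round $t+1$ then grants at least $\omega gh>\delta h$. ∎

**Lemma 2.** Suppose that in round $t$ a spare transaction has fee $f$ and TTL at least $2$, and that round $s$ is already vacant. Then $G_s(t)\ge\omega f$ if $s\in\{t+1,t+2\}$, and $G_s(t)\ge\omega'f$ if $s=t+3$.

*Proof.* First let $s=t+1$. If $f$ is not allocated, or if $p<h$, then $h_s\ge f$ and (G1) suffices. Otherwise $f=p=h$, the round is ordinary, and (G1) or (G2) suffices.

For $s\ge t+2$ we use induction on $s-t$. Any spare transaction $f'$ that has TTL at least $3$ and survives round $t$ gives $G_s(t+1)\ge\omega f'$. We may therefore assume that $f$ has TTL $2$ or is allocated.

If (G1) or (G2) applies in round $t$, we are done. If (G3) applies, then $f\le y$. Its grant, together with $G_s(t+1)\ge\omega z$, gives the claim.

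It remains to consider a clearing round. Then $f$ is not allocated, so it is available in round $t+1$ with TTL $1$. If round $t+1$ is vacant after round $t$, it grants $s$ at least $\omega f$. Otherwise $j\ge2$, and $h>\ell f$ by (F3). In a heavy round, $q>f$ becomes spare, and induction applies.

Suppose the round is light and $\nu\ge2$. The first two candidates have TTL at least $4$ and fees at least $\theta_4h$. At most one is allocated in round $t+1$, so $h_{t+2}\ge\theta_4\ell f$. For $s=t+2$ apply (G1), and for $s=t+3$ apply Lemma 1 in round $t+2$. Both suffice by (2).

Finally, suppose the round is light and $\nu\le1$. Then $p\ge\theta_3\ell f$. Since $s$ was already vacant, $s\ne t+j$, which leaves three cases.

- If $s=t+2<t+j$, then (G4) grants at least $\delta\theta_3\ell f$. Lemma 1 in round $t+1$ adds $\delta\ell f$. The total is at least $\omega f$.
- If $s=t+3<t+j$, then (G4) grants at least $\delta\theta_3\ell f\ge\omega'f$.
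- If $s=t+3$ and $j=2$, then rounds $t+2$ and $t+3$ are both vacant. Lemma 1 in round $t+1$ gives $\delta\ell f\ge\omega'f$. ∎

Now consider the token of a heavy round $t$. Either it is redeemed, or Lemma 2 applies to its holder in round $t+k-2$. In both cases,
$$
G_{t+j}\ge\omega q_t\quad\text{if }j=k,\qquad G_{t+j}\ge\omega'q_t\quad\text{if }j=k+1.\tag{4}
$$

### A.3 Proof of Theorem 2

By (3), it suffices to show that $N_t\ge0$ for every $t$.

**Non-clearing rounds.** If the round is vacant, then $B_t=\ell p\ge h$. By (2), its grants cost at most $(g+\omega)h<0.83h$.

In every other non-clearing round, $q\le p$ implies $B_t\ge(\ell-1)p$. Under (G2), this is at least $0.59\lambda h$, because $\ell-1=\lambda\ell/(\ell+1)$. The grants, including a possible token, cost at most $4\omega\lambda h=0.556\lambda h$.

The grants of (G3) cost at most $0.207\lambda^2(y-z)^+\le0.19(y-z)^+$. There are four cases, and a token can be redeemed only in the first.

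1. *$q\le p$.* Since $y\le\ell p$, we get $N_t\ge(\ell-1-0.19\ell-\omega)p\ge0.04p$.
2. *$q>p$ in a swap round.* Here $B_t=\ell p-q+\lambda^j(q-p)$. This decreases in $q$, and $q\le\ell p$, so $B_t\ge\lambda^j(\ell-1)p$. By (F1) and (F2), $j\le5$ and $y\le p$. Now use $\lambda^3(\ell-1)>0.207$.
3. *$q>p$ in an ordinary round, and $q$ has TTL at least $3$.* Then $z=q$ and $B_t\ge h-q\ge(y-z)^+$.
4. *$q>p$ in an ordinary round, and $q$ has TTL $2$.* By (F2), rule 1 was used. If $y>0$, then $q$ and $y$ are distinct transactions with TTL $2$. Hence $B_t\ge x_2+x_2'/5-q\ge y/5$.

**Light clearing rounds.** If the round is vacant, (G1) costs at most $(g-0.01)h$. Otherwise $q\le gh$. In both cases,
$$
N_t\ge(\ell-\lambda^j)p-gh-(\text{cost of (G4)})+\lambda^jG_{t+j}.\tag{5}
$$

If $p=h$, the first two terms equal $(1-\lambda)h\sum_{i=1}^{j-1}\lambda^i$. This covers (G4), since $\delta\le1-\lambda$.

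If $p<h$ and $j=1$, then $G_{t+1}\ge\alpha h$ by (F2) and (G1). So $N_t\ge g^2h-gh+\lambda\alpha h=0$.

If $p<h$ and $j\ge2$, rule 3 was used and $p$ has TTL at least $j+1$. In each row of the table below, we show that $N_t\ge Q(\lambda)h$, where
$$Q(\lambda)=(\ell-\lambda^i)a+\lambda^id-g .$$
The last two columns are rounded down.

| Row | Case | $i$ | $a$ | $d$ | $Q(0.77)$ | $Q(0.94)$ |
|---|---|---|---|---|---|---|
| 1 | $\nu=1$, $j=2$ | 2 | $\theta_3$ | $\delta$ | 0.07 | see below |
| 2 | $\nu=1$, $j=3$, round $t+2$ vacant | 2 | 0.885 | 0.046 | 0.10 | 0.017 |
| 3 | $\nu=1$, $j=3$, round $t+2$ not vacant | 3 | 0.885 | 0 | 0.19 | 0.023 |
| 4 | $\nu=1$, $j\ge4$ | 2 | 0.925 | 0 | 0.11 | 0.004 |
| 5 | $\nu\ge2$, $j=2$ | 2 | 0.664 | 0.21 | 0.011 | 0.009 |
| 6 | $\nu=2$, $j=3$ | 3 | 0.818 | 0.055 | 0.15 | 0.019 |
| 7 | $\nu=3$, $j=3$ | 3 | 0.7899 | 0.0579 | 0.12 | 0.001 |
| 8 | $\nu\ge2$, $j\ge4$ | 4 | 0.892 | 0 | 0.29 | 0.07 |

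The entry $a$ bounds $p/h$ from below. It comes from the smallest possible product of $\nu$ distinct thresholds with indices at least $j+1$. When $\nu=1$, (G4) costs at most $(\lambda^2-\lambda^j)p$, which explains $i=2$ in rows 2 and 4. In the other rows (G4) costs nothing.

The nonzero entries $d$ are obtained as follows.

- In rows 1 and 2, $h_{t+1}\ge h$. Lemma 1 in round $t+1$ gives $G_{t+j}\ge\delta h$. For row 2, note that $\lambda\delta>0.046$.
- In rows 5, 6 and 7, one of the first two candidates is still available in round $t+2$. Its fee is at least $\theta_4h$, $\theta_5h$ and $\theta_6h$, respectively. Apply (G1) in row 5, and Lemma 1 in round $t+2$ in rows 6 and 7.

We can write $Q=a\lambda-(1-a)g-(a-d)\lambda^i$. Since $g$ is convex in $\lambda$, the function $Q$ is concave. So rows 2–8 are positive on all of $[0.77,0.94]$.

In row 1, $Q(\lambda^*)=(\ell-\lambda^2)(\sigma-\tau)=0$, with all terms evaluated at $\lambda^*$. Concavity gives $Q\ge0$ on $[0.77,\lambda^*]$. This is the only place where we use $\lambda\le\lambda^*$.

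**Urgent clearing rounds.** Here $q$ is eligible and rule 1 failed, so $q<g(p+x_2'/5)$. The transaction $x_2'$, if present, is available in the vacant round $t+1$. Thus
$$N_t\ge gp-q+\lambda\alpha x_2'\ge g\left(1-g-\tfrac15\right)x_2'\ge0 .$$

**Heavy clearing rounds.** These rounds make no grants. For every $k\ge3$,
$$\theta_k\le\ell(\bar\lambda)-\bar\lambda^{k+2}.$$
For $k=3$ this is an equality. For $k=4,5,6,7$, the right side decreases on $[0.9,0.94]$, and its values at $0.94$ exceed $0.88507$, $0.926$, $0.9653$ and $1.001$. Larger $k$ follow from $k=7$.

The function $(\ell-\theta_k)/\lambda^j$ decreases in $\lambda$, because its logarithmic derivative is below $1/0.456-3<0$. Hence $\ell-\theta_k\ge\lambda^j\bar\lambda^{k+2-j}$. By (F4),
$$
B_t=(\ell-\lambda^j)p-q\ \ge\ \frac{q}{\theta_k}\,(\ell-\theta_k-\lambda^j)\ \ge\ -\lambda^jq\,\frac{1-\bar\lambda^{k+2-j}}{\theta_k}.
$$
For $j\ge k+2$, the last expression is nonnegative. For $j=k$ and $j=k+1$, it is covered by $\lambda^jG_{t+j}$, by (2) and (4).

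So $N_t\ge0$ in all cases, and $R_{GIB}\ge1/\ell$. The reverse inequality is the upper bound of [6]. ∎

### A.4 Proof of Theorem 3

Let $\lambda\in(\lambda^*,0.94]$, $\Delta=\tau-\sigma$ and $0<\eta\le1$. Now $\theta_3=\sigma$ and $\delta=1-\lambda$. Let $m_t$ be the value of $m$ in round $t$.

The change in Definition 3 only makes one move harder. It preserves (F1)–(F3) and all lower bounds on $p$. So Lemmas 1 and 2 and inequality (4) still hold. Fact (F4) can fail only when $k=3$ and $p=h$.

Row 1 of the table is repaired, because $(\ell-\lambda^2)\tau+\lambda^2\delta=g$. If $p$ has TTL $3$, we get $N_t\ge(\ell-\lambda^2)\eta m_t$. If its TTL is larger, we get $N_t\ge(\ell-\lambda^2)(\theta_4-\tau)h$, where $\tau<0.842$.

Call a heavy round *exposed* if $k=3$ and $p=h$. Put $E_t=\Delta h_t+\eta m_t$ in exposed rounds and $E_t=0$ in all others. Let $N_t'=N_t+E_t$.

In an exposed round, $q-\min\{q,\theta_3h\}\le E_t$. The analysis of heavy rounds therefore applies to $N_t'$, with $\min\{q,\theta_3h\}$ in place of $q$. So $N_t'\ge0$ for all $t$. It remains to pay for the terms $E_t$.

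The strict inequalities in Section A.3 give an absolute constant $\kappa>0$, independent of $\lambda$ and $\eta$, with the following properties.

- **(a)** $N_t'\ge\kappa h_t$ in vacant rounds and in (G2) rounds.
- **(b)** $N_t'\ge\kappa(y-z)^+$ in (G3) rounds.
- **(c)** In a light clearing round with $j\ge2$ and round $t+1$ not vacant, $N_t'\ge\kappa h_t$. The exception is $\nu=1$ with $p$ of TTL $3$, where $N_t'\ge\kappa\eta m_t$.
- **(d)** In a heavy round, $N_t'\ge\kappa h_t$. The exception is $(k,j)=(3,5)$, where $N_t'\ge\lambda^5G_{t+5}$.

For (c) with $p=h$, the surplus is the amount $\lambda\delta h$ that is not granted to round $t+1$. For (d) with $j\ge9$, use $q\le p$ and $\ell-\lambda^9>1.001$. For (d) with $j\le8$, use the last line of (2) when $j\le k+1$, and $\theta_k<\ell-\lambda^j$ in the other non-exceptional cases.

We claim that there is an absolute constant $\kappa'\in(0,1]$ such that every exposed round $t$ satisfies
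$$
N_t'+N_{t+1}'+N_{t+2}'\ge\kappa'\eta h_t,\qquad\text{and}\qquad N_{t-1}'\ge\kappa'm_t\ \text{ if }m_t>0.\tag{6}
$$
Rounds $t+1$ and $t+2$ exist because $t+3\le t+j\le T$.

*The first inequality.* By (d), we may assume that round $t$ clears round $t+5$. In round $t+1$, the transaction $f=q_t>gh_t$ is spare and has TTL $2$. Also $m_{t+1}=h_t$.

Suppose $q_{t+1}$ has TTL at least $3$, has fee at least $f/2$, and becomes spare. Then Lemma 2 in round $t+2$ gives $G_{t+5}\ge\omega'f/2$, and (d) applies to round $t$. This covers the case that round $t+1$ is heavy, since then $q_{t+1}>gf$.

Otherwise there are three cases.

- If round $t+1$ is not clearing, then (a) or (b) gives $N_{t+1}'\ge\kappa f/2$.
- If it is clearing and round $t+2$ is then vacant, $f$ survives to round $t+2$. So (a) gives $N_{t+2}'\ge\kappa f$.
- In the remaining case it is light with $j\ge2$. So (c) gives $N_{t+1}'\ge\kappa\min\{f,\eta h_t\}$.

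*The second inequality.* Round $t-1$ allocated its highest fee $m_t$. Round $t$ is not vacant, so round $t-1$ did not clear it. By (a), (c) and (d), we have $N_{t-1}'\ge\kappa m_t$ unless round $t-1$ is heavy with $(k,j)=(3,5)$.

In that case $h_t\ge q_{t-1}>gm_t$. So $q_t>g^2m_t$, and $q_t$ is spare with TTL $2$ in round $t+1$. Lemma 2 in that round gives $G_{t+4}\ge\omega'g^2m_t$. Now (d) applies to round $t-1$. This proves (6).

Let $\Sigma=\sum_t\lambda^tN_t'$. Summing (6) over the exposed rounds gives
$$
\sum_t\lambda^tE_t\le\left(\frac{3\Delta}{\lambda^2\kappa'\eta}+\frac{\eta}{\kappa'}\right)\Sigma .
$$
Fix $\eta=\kappa'/2$. Since $\Delta\to0$ as $\lambda\downarrow\lambda^*$, there is a $\lambda^{**}>\lambda^*$ such that the factor in parentheses is at most $1$ on $(\lambda^*,\lambda^{**})$. On this interval $\sum_t\lambda^tN_t\ge0$. By (3) and the upper bound of [6], $R_{GIB_\eta}=1/\ell$. ∎
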